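# A Sharp Logarithmic Rate for the Iterates of the Two-Sample Sinkhorn Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn bridge estimates a Schrödinger bridge by running $k$ Sinkhorn iterations on $m$ source and $n$ target samples, and then starting a diffusion at a fresh source point. Maeda, Yao and Nitanda bounded its squared total variation distance from its limit by a multiple of $\tanh(\lambda)^{4k}$. Here $\lambda=R^2/\varepsilon$, where $R$ is the radius of the data and $\varepsilon$ is the regularization. We determine how far this bound can be improved. If the target lies on a $d$-dimensional manifold, the error is at most $\mathrm{poly}(\lambda)k^{-\alpha}+Cm^{-2}(1+\lambda/\log k)^d$ for every $\alpha<1$. For $m=n$ and any manifold contained in a sphere, we prove a lower bound matching the second term. The worst-case error therefore decays like a power of $\log k$. For small $\varepsilon$, constant accuracy takes $\exp(\Theta(\lambda n^{-2/d}))$ iterations, although $O(\lambda^2)$ suffice on the training sample. We also construct distributions for which the converged estimator has risk $O(1/m)$, while each of the first $e^{c\lambda}$ iterates has risk close to one.

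## 1 Introduction

A Schrödinger bridge is the process closest to Brownian motion, in relative entropy, with prescribed initial and final laws $\mu$ and $\nu$. Pooladian and Niles-Weed (2024) estimate it by solving entropic optimal transport (EOT) between two samples and inserting the dual potential into the drift. Maeda, Yao and Nitanda (2025) analyzed this *Sinkhorn bridge* after finitely many iterations and obtained the risk bound $O(1/m+1/n+r^{4k})$. Their constant is $r=\tanh\lambda$, so the last term begins to decrease only after about $e^{2\lambda}$ iterations.

The transport plan between the samples is known to converge in $O(\lambda^2)$ iterations, which suggests that the exponential is an artifact of the proof. However, the Sinkhorn bridge starts at a new point drawn from $\mu$, and a new point can detect errors in the potential that no training point detects. We compute the exact order of this effect.

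### 1.1 Contributions

Let $P^k_{m,n}$ be the estimator after $k$ iterations, $P^*_{m,n}$ its limit, and $P^*_{\infty,\infty}$ the true bridge. Write $\mathrm{TV}_\tau$ for the total variation distance between path laws restricted to $[0,\tau]$.

**The sharp algorithmic rate.** For targets on a $d$-dimensional manifold in a sphere, Theorems 1 and 2 give

$$
\sup_{\mu,\nu}\ \mathbb E\,\mathrm{TV}_\tau^2(P^k_{n,n},P^*_{n,n})\ \asymp\ \min\Big\{1,\ \frac1{n^2}\Big(\frac{\lambda}{\log k}\Big)^{d}\Big\},\qquad (n\lambda)^C\le k\le e^{c\lambda}.
$$

The upper bound holds for all sample sizes and needs neither a density nor the sphere. Thus, in the iteration count $e^{2R^2/\varepsilon}$, the radius $R$ can be replaced by a multiple of the sample spacing $Rn^{-1/d}$, and by nothing of smaller order.

**Delayed generalization.** Theorem 3 shows that the slow phase can account for almost all of the estimation error. In our examples the risk stays near $1$ for exponentially many iterations, although the limit has risk below $2/m$. We also find the order of the exponent of the longest possible delay in each dimension.

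### 1.2 Related Work

**Schrödinger bridge estimation.** Maeda et al. (2025) is the closest work. Stromme (2023), Pooladian and Niles-Weed (2024) and Belomestny (2026) bound the statistical error of converged solutions. Pooladian and Niles-Weed (2021) allow finitely many iterations when estimating a smooth transport map. We know of no earlier matching bounds for the iterates at fresh source points.

**Convergence of the Sinkhorn algorithm.** The factor $\tanh\lambda$ comes from Franklin and Lorenz (1989). Bounds for the plan that are polynomial in $\lambda$ follow from Dvurechensky et al. (2018) and Léger (2021). Chizat et al. (2024) obtain fast linear rates under regularity assumptions that empirical measures do not satisfy. Wang (2026a) proves the sharp $O(1/k)$ marginal rate for kernels with zeros, matching an example of Soules (1991). Wang (2026b) describes the dynamics on the time scale $k\asymp\lambda$. He (2026) gives global spectral bounds, and lower bounds at marginal tolerances that shrink with $n$. Our lower bounds hold at constant accuracy, where the training error is already negligible, so they do not follow from these results.

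**Ideas used.** The upper bound adapts margin bounds from classification (Bartlett, 1998), with the entropy argument of Hundrieser et al. (2024). The lower bound uses the centering of entropic dual solutions (Cominetti and San Martín, 1994), together with a $1/k$ recursion as in Soules's example. It resembles the logarithmically slow convergence of logistic regression (Soudry et al., 2018). Delayed generalization in neural networks is known as grokking (Power et al., 2022). One of our constructions borrows the tribes idea of Ben-Or and Linial (1985).

### 1.3 Notations

The ambient dimension is $D$ and the intrinsic dimension is $d$. We write $B(x,r)$ for a Euclidean ball, $\mu(f)=\int f\,d\mu$, and $\operatorname{osc}f=\max f-\min f$. Total variation takes values in $[0,1]$. The constants $c,C>0$ may change from line to line.

Dividing all lengths by $R$ turns $(R,\varepsilon)$ into $(1,1/\lambda)$. We therefore set $R=1$, and we assume $\lambda\ge2$ throughout.

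## 2 Preliminaries

### 2.1 Sinkhorn Algorithm

Let $\mu_m$ and $\nu_n$ be the empirical measures of independent samples $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. Put $a(x,y)=-\lambda|x-y|^2/2$. We represent a dual potential $g$ by the weight $w=e^{g/\varepsilon}$, and define

$$
Z_w(x)=\nu_n\big(e^{a(x,\cdot)}w\big),\qquad K_w(x,dy)=\frac{e^{a(x,y)}w(y)}{Z_w(x)}\,\nu_n(dy).
$$

With $Z^k=Z_{w^k}$ and $K^k=K_{w^k}$, the Sinkhorn iteration is

$$
w^0=1,\qquad \frac1{w^{k+1}(y)}=\int\frac{e^{a(x,y)}}{Z^k(x)}\,\mu_m(dx).\tag{1}
$$

Its fixed point $w^*$ is unique up to scaling, and $\mu_m\otimes K^*$ is the optimal EOT plan. Adding a function of $x$ to $a$ changes neither the weights nor the kernels.

### 2.2 Sinkhorn Bridge

The Sinkhorn bridge $P^k_{m,n}$ is the law of the SDE that starts from $\mu$, has noise $\sqrt\varepsilon\,dB_t$, and has drift

$$
\varepsilon\nabla_z\log\nu_n\big(e^{a(z,\cdot)/(1-t)}w^k\big).
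$$

Equivalently, draw $\omega_0\sim\mu$, draw $\omega_1\sim K^k(\omega_0,\cdot)$, and join them by a Brownian bridge (Pooladian and Niles-Weed, 2024, Proposition 3.1). Using $K^*$ gives $P^*_{m,n}$, and using the optimal kernel for $(\mu,\nu)$ gives $P^*_{\infty,\infty}$.

For a probability measure $\sigma$, let

$$
\Delta_\sigma(w,w')=\int \mathrm{TV}\big(K_w(x,\cdot),K_{w'}(x,\cdot)\big)\,\sigma(dx).
$$

Then $\mathrm{TV}_\tau(P^k_{m,n},P^*_{m,n})\le\Delta_\mu(w^k,w^*)$. For lower bounds, we use that the path on $[0,\tau]$ reveals

$$
\widehat Y:=\frac{\omega_\tau-(1-\tau)\omega_0}{\tau}=\omega_1+\sqrt{\frac{1-\tau}{\tau\lambda}}\;\xi,\tag{2}
$$

where $\xi$ is a standard Gaussian vector independent of $(\omega_0,\omega_1)$.

### 2.3 Known Convergence Rates

For marginals in the unit ball, Maeda et al. (2025, Theorem 2) bound the *algorithmic error* $\mathbb E\,\mathrm{TV}^2_\tau(P^k_{m,n},P^*_{m,n})$ by $\frac{\tau}{1-\tau}\mathrm{poly}(\lambda)\tanh(\lambda)^{4k}$. Their Theorem 1 bounds the *risk* $\mathbb E\,\mathrm{TV}^2_\tau(P^*_{m,n},P^*_{\infty,\infty})$ by $C_{\nu,\tau}D\lambda^{9d+6}(1/m+1/n)$. It assumes that $\nu$ has a positive Lipschitz density on a manifold of dimension $d\ge3$.

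On the training points, a standard argument (Lemma 1) gives

$$
\Delta_{\mu_m}(w^k,w^*)\le\lambda/\sqrt k.\tag{3}
$$

## 3 Main Results

### 3.1 Sharp Algorithmic Rate

**Assumption 1.** The measure $\mu$ is supported in the closed unit ball. The measure $\nu$ is supported on a compact, connected, smooth submanifold $M$ of that ball, without boundary and of dimension $d\ge1$.

**Assumption 2.** $M$ is contained in the unit sphere.

Assumption 2 is used only for lower bounds. It covers round spheres, flat tori and Stiefel manifolds in their usual embeddings, after rescaling.

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds and let $\alpha\in(0,1)$. There is $C=C(M,\alpha)$ such that, for all $m,n\ge1$, $k\ge2$ and $\tau\in[0,1]$,*

$$
\mathbb E\,\mathrm{TV}^2_\tau(P^k_{m,n},P^*_{m,n})\le\frac{\lambda^C}{k^\alpha}+\frac{C}{m^2}\Big(1+\frac\lambda{\log k}\Big)^d .
$$

The constant depends on $M$ only through $d$ and the number and $C^2$ size of its charts. Since $\min\{1,u^2\}\le u$, a total of $(\lambda^Cm)^{1/\alpha}$ iterations brings the algorithmic error down to $O(\lambda^{d/2}/m)$. Polynomially many iterations therefore attain the statistical bound of Maeda et al.

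The next theorem shows that the logarithmic term is necessary.

**Theorem 2 (Lower bound).** *Let $M$ satisfy Assumptions 1 and 2, let $\nu_1$ have a positive continuous density on $M$, and fix $\tau\in(0,1]$. There are $\theta,c>0$, $n_0$, and a probability measure $\nu_0$ with smooth density on $M$ such that the following holds. For $n\ge n_0$ and real $N\in[1,n]$, put $\beta=N/n$ and*

$$
\mu=(1-\theta\beta)\,\delta_0+\theta\beta\,\nu_1,\qquad \nu=(1-\beta)\,\nu_0+\beta\,\nu_1 .
$$

*Then, for every $k\ge1$ with $\log(nk)\le c\lambda N^{-2/d}$,*

$$
\mathbb E\,\mathrm{TV}_\tau(P^k_{n,n},P^*_{n,n})\ge cN/n .
$$

For $N=n$, the pair is $\mu=(1-\theta)\delta_0+\theta\nu_1$ and $\nu=\nu_1$. It does not depend on $n$, $k$ or $\varepsilon$. The uniform distribution on $S^3$, for example, is such a target and satisfies all the assumptions of Maeda et al.

**Corollary 1.** *Fix $M$ and $\tau$ as in Theorem 2. Let $\mathcal E_n(k)$ be the supremum of the algorithmic error for $m=n$ over all $\mu,\nu$ satisfying Assumption 1.*

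1. *If $n\ge n_0$ and $(n\lambda)^C\le k\le e^{c\lambda}$, then $\mathcal E_n(k)\asymp\min\{1,n^{-2}(\lambda/\log k)^d\}$.*
2. *Let $k_\delta$ be the last $k$ with $\mathcal E_n(k)>\delta$. For fixed small $\delta$, if $n\ge n_0(\delta)$ and $\lambda n^{-2/d}\ge C\log\lambda$, then $\log k_\delta\asymp\lambda n^{-2/d}$.*

### 3.2 Delayed Generalization

The error in Theorem 2 lies below the worst-case statistical bound. One might hope that slow convergence occurs only when the limit is itself inaccurate. This is false.

**Theorem 3 (Delayed generalization).** *Fix $\delta\in(0,1)$ and $\tau\in(0,1]$. Write $\mathcal R_k=\mathbb E\,\mathrm{TV}^2_\tau(P^k_{m,n},P^*_{\infty,\infty})$, and define $\mathcal R_*$ in the same way for $P^*_{m,n}$.*

*(a) For all large $m$ and all $\lambda\ge160\log m$, there are finitely supported $\mu,\nu$ in the unit ball of dimension $D=O(\log m)$ such that, for every $n\ge m^{39}$,*

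$$
\min_{k\le m^{1/5}}\mathcal R_k>1-\delta,\qquad \mathcal R_*<2/m .
$$

*(b) For each $d\ge1$, there are a $d$-dimensional manifold $M$ and $c>0$ with the following property. For all large $m$ and all $T\ge4$ with $\log(mT)\le c\lambda m^{-2/d}$, there are $\mu,\nu$ satisfying Assumptions 1 and 2 such that, for every $n\ge(mT)^{36}$,*

$$
\min_{k\le T}\mathcal R_k>1-\delta,\qquad \mathcal R_*<\delta .
$$

We note four consequences.

1. Take $m=\lfloor e^{\lambda/160}\rfloor$ in (a). Then no iteration count polynomial in $\lambda$, $D$, $\log m$ and $\log n$ makes the estimator nearly as accurate as its limit.
2. Bound (3) also holds for the iteration run on $(\mu,\nu)$. For $\lambda^2\ll k\le m^{1/5}$, the empirical iterate in (a) is thus nearly singular to the population iterate, although their limits are close.
3. The exponent in (b) has the best possible order. By Theorem 1, $|\sqrt{\mathcal R_k}-\sqrt{\mathcal R_*}|\le\delta$ once $m$ is large and $\log k\ge C_\delta(\lambda m^{-2/d}+\log\lambda)$.
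4. For $\tau<1$ and each fixed $n$, the target in (b) may be given a positive smooth density (Lemma 4).

### 3.3 Other Solvers and Sample Sizes

Theorem 1 follows from a statement that applies to the output of any solver.

**Proposition 1.** *Suppose Assumption 1 holds, $\alpha\in(0,1)$ and $\eta\in(0,1/2]$. There is a function $W\ge0$ of $X_1,\dots,X_m$, with $\mathbb EW^2\le C(1+\lambda/\log(1/\eta))^d$, such that simultaneously for all target samples and all positive weights $w,w'$,*

$$
\Delta_{\mu_m}(w,w')\le\eta\quad\Longrightarrow\quad\Delta_\mu(w,w')\le\lambda^C\eta^\alpha+W/m .
$$

For large $m$, a training tolerance $\lambda^{-C}\exp(-C\lambda m^{-2/d})$ therefore guarantees constant accuracy on fresh points. Theorem 2 and (3) show that the exponential factor cannot be dropped.

The equality $m=n$ matters in Theorem 2. Deleting one sample makes the iteration count polynomial, because coprime sizes give a nondegenerate transportation polytope (Klee and Witzgall, 1968; compare the parameter $\Delta$ in Wang, 2026a).

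**Proposition 2.** *If the samples lie in the unit ball and $\gcd(m,n)=1$, then $\mathrm{TV}_\tau(P^k_{m,n},P^*_{m,n})\le4(mn)^2\lambda/\sqrt k$.*

## 4 Conclusion and Discussion

The geometric bound of Maeda et al. can be supplemented by a polynomial term plus a logarithmic term, and the logarithmic term is sharp. It reflects errors in the potential that the training sample does not see. Such errors can also dominate the risk for exponentially many iterations.

We have not optimized the polynomial term or the constants in the exponents. We do not know whether Theorem 2 holds without Assumption 2. Theorem 3 uses $n\gg m$, and it remains open whether so large a drop in risk can occur when $m\asymp n$.

## References

- Bartlett, P. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory* 44.
- Belomestny, D. (2026). Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.
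- Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.
- Bronshtein, E. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Chizat, L., Delalande, A. and Vaškevičius, T. (2024). Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv preprint.
- Cominetti, R. and San Martín, J. (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.* 67.
- Dvurechensky, P., Gasnikov, A. and Kroshnin, A. (2018). Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*.
- He, K. (2026). Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.
- Franklin, J. and Lorenz, J. (1989). On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114/115.
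- Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
- Klee, V. and Witzgall, C. (1968). Facets and vertices of transportation polytopes. *Mathematics of the Decision Sciences*, Part 1.
- Léger, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* 84.
- Maeda, I., Yao, R. and Nitanda, A. (2025). Statistical analysis of the Sinkhorn iterations for two-sample Schrödinger bridge estimation. arXiv:2510.22560.
- Pooladian, A.-A. and Niles-Weed, J. (2021). Entropic estimation of optimal transport maps. arXiv:2109.12004.
- Pooladian, A.-A. and Niles-Weed, J. (2024). Plug-in estimation of Schrödinger bridges. arXiv:2408.11686.
- Power, A. et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Soudry, D. et al. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
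- Soules, G. (1991). The rate of convergence of Sinkhorn balancing. *Linear Algebra Appl.* 150.
- Stromme, A. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
- Wang, G. (2026a). Sharp O(1/k) convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.
- Wang, G. (2026b). Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

# Appendix

## A Omitted Proofs

We write $\Lambda_k=\nu_n(\log w^k)$ and $\Gamma_k=\mu_m(\log Z^k)$. By Lemma 1, $\Lambda_k$ is nondecreasing and $\Gamma_k$ is nonincreasing.

### A.1 Proof of Theorem 1 and Proposition 1

**Proof of Theorem 1.** If $k<16\lambda^4$, the bound is trivial for $C\ge8$. Otherwise $\eta=\lambda/\sqrt k$ satisfies $\eta\le1/2$ and $\log(1/\eta)\ge\frac14\log k$. Apply (3) and Proposition 1 to $(w^k,w^*)$, square, and take expectations. ∎

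**Proof of Proposition 1.** Let $\gamma=\frac{1-\alpha}6\log(1/\eta)+C_0\log\lambda$, where $C_0\ge2$ is the constant of Lemma 3.

*Step 1: Multiplicative covering.* For any weight $w$ and any set $A$ of targets,

$$
K_w(x,A)=s\big(F_\sigma(x)-F_{\sigma'}(x)+t\big).
$$

Here $s$ is the logistic function, $F_\sigma$ and $F_{\sigma'}$ belong to the class of Lemma 3, and $t\in[-\infty,\infty]$. Note that $|F_\sigma-F_{\sigma'}|\le2\lambda$.

Put $\bar K_w=\max\{K_w,\eta\}$ and $t_0=2\lambda+\log(1/\eta)$. If $t\le-t_0$, then $\bar K_w(\cdot,A)=\eta$. If $t\ge t_0$, then $\bar K_w(\cdot,A)\in[1/2,1]$. Divide $[-t_0,t_0]$ into intervals of length at most $\gamma$, and apply Lemma 3 to $F_\sigma$ and $F_{\sigma'}$. The function $\log\max\{s,\eta\}$ is 1-Lipschitz. So the functions $\log\bar K_w(\cdot,A)$ fall into at most $e^Q$ groups of uniform diameter at most $3\gamma$, where $Q=C(1+\lambda/\gamma)^{d/2}$.

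For each pair of groups, let $\phi$ be the pointwise supremum of the corresponding products $\bar K_w(\cdot,A)\bar K_{w'}(\cdot,A')$. This gives a deterministic family of at most $e^{2Q}$ lower semicontinuous functions with values in $[0,1]$. Every $f=K_w(\cdot,A)K_{w'}(\cdot,A^c)$ satisfies

$$
f\le\phi\le e^{6\gamma}(f+\eta)
$$

for some $\phi$ in the family.

*Step 2: Concentration.* Since $e^{-u}\le1-u/2$ on $[0,1]$, each $\phi$ satisfies $\mathbb E\exp(m\mu(\phi)/2-m\mu_m(\phi))\le1$. Hence

$$
W_0=\max_\phi\big(m\mu(\phi)/2-m\mu_m(\phi)\big)_+
$$

satisfies $\mathbb P(W_0>2Q+u)\le e^{-u}$, so $\mathbb EW_0^2\le C(1+\lambda/\gamma)^d$. For every $f$ as above,

$$
\mu(f)\le2e^{6\gamma}\big(\mu_m(f)+\eta\big)+2W_0/m .
$$

*Step 3: Averaging.* Average this inequality over the random set $A$ of Lemma 2 and multiply by $4$. This gives

$$
\Delta_\mu(w,w')\le8e^{6\gamma}\big(\Delta_{\mu_m}(w,w')+\eta\big)+8W_0/m\le16\lambda^{6C_0}\eta^\alpha+8W_0/m .
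$$

Take $W=8W_0$. ∎

### A.2 Proof of Theorem 2

The idea is to find many isolated source–target pairs. The weight of such a target is exponentially small in the limit, but decreases no faster than $1/k$. A fresh point between this target and its neighbor detects the difference.

Balls are open in this proof. By compactness, for $z\in M$ we have $\nu_1(B(z,r))\le Cr^d$ for all $r$, and $\nu_1(B(z,r))\ge cr^d$ for $r\le2$. Choose $\nu_0$ with small support, so that for some $r_0>0$ the set

$$
M'=\{x\in M:\operatorname{dist}(x,\operatorname{supp}\nu_0)>r_0\}
$$

has $\nu_1(M')\ge1/2$. Put

$$
\rho=c_1N^{-1/d},\qquad L=\lambda\rho^2/2 .
$$

Here $c_1$ is so small that $5\rho<\min\{r_0,\operatorname{diam}M\}$ and $\beta\nu_1(B(z,5\rho))\le1/n$. By taking $c$ small in the theorem, we may assume that $L/\log(nk)$ exceeds any given constant.

Call a source point *active* if it lies on $M$, and let $I$ be the set of active indices. By Assumption 2, $a(0,\cdot)$ is constant on $M$, and we replace it by $0$. The targets are almost surely distinct, so the matrix $K^*(X_i,\{Y_j\})$ is doubly stochastic. We omit the braces from now on.

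**Step 1: Localization.** For $z\in M$, let $r(z)$ be the supremum of the $r\in[\rho,2]$ for which some $z'\in M$ with $|z'-z|\le2r$ satisfies

$$
\#\{j:Y_j\in B(z',r)\}\le4\,\#\{i\in I:|X_i-z|\le8r\}.\tag{4}
$$

Set $r(z)=\rho$ if there is no such $r$.

Suppose $|I|\le n/2$, and normalize $\nu_n(w^*)=1$, so that $Z^*(0)=1$. The sources at the origin then give $w^*\le2$ in (1). Call a target *heavy* if its weight $w^*$ is at least $1/2$. Heavy targets exist, since the mean weight is $1$. For $i\in I$, let $\rho_i$ be the distance from $X_i$ to the nearest one. Then

$$
Z^*(X_i)\ge e^{-\lambda\rho_i^2/2}/(2n).\tag{5}
$$

We claim that

$$
\rho_i\le r(z)+\tfrac12|X_i-z|\qquad\text{for all } i\in I,\ z\in M.\tag{6}
$$

A target that is not heavy receives less than $1/2$ in total from the sources at the origin. By (5), $K^*(X_i,Y_j)\le4e^{-L}\le1/(4n)$ whenever $|X_i-Y_j|\ge\rho_i+\rho$. So each non-heavy target $Y_j$ receives at least $1/4$ from active sources with $|X_i-Y_j|<\rho_i+\rho$.

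Let $l\in I$ maximize $\rho_i-|X_i-z|/2$. If the maximum is at most $\rho$, then (6) holds. Otherwise put $r=\rho_l$, so that $r>\rho$ and $|X_l-z|\le2r$. No target in $B(X_l,r)$ is heavy. If $X_i$ is within $\rho_i+\rho$ of one of these targets, then the choice of $l$ gives

$$
|X_i-z|\le\rho_i+2r+|X_l-z|\le3r+\tfrac12|X_l-z|+\tfrac12|X_i-z| .
$$

Thus $|X_i-z|\le8r$. Each source sends total mass $1$, so (4) holds with $z'=X_l$. Hence $r\le r(z)$, which proves (6).

**Step 2: Tail of $r(z)$.** Condition on at most two source points. We claim that, for all sufficiently small $\theta$,

$$
\mathbb P\big(r(z)>t\rho\big)\le Ce^{-ct^d}\qquad(t\ge1),\tag{7}
$$

with constants independent of $\theta$.

Fix $u\le2$, and take a $(u/2)$-net of $M\cap B(z,4u)$ with at most $C$ points. For $r\in[u,2u)$, every ball $B(z',r)$ in (4) contains a ball of radius $u/2$ about a net point. Each of these smaller balls contains at least $c_2Nu^d$ targets in expectation. The expected number of unconditioned active sources in $B(z,16u)$ is at most $C\theta Nu^d$.

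By Chernoff's bounds, outside an event of probability $Ce^{-cNu^d}$, all the target counts are at least $c_2Nu^d/2$ and the source count is below $c_2Nu^d/16$. If $c_2Nu^d\ge32$, this rules out (4) for $r\in[u,2u)$. Otherwise the probability bound is trivial after enlarging $C$. Summing over $u=2^jt\rho$ proves (7).

**Step 3: Good sources.** For $x\in M$, follow a path in $M$ from $x$ until it first reaches a point $x'$ with $|x'-x|=\rho$. By continuity, the path contains a point $x''$ with

$$
|x''-x|\le\rho,\qquad |x''-x'|^2-|x''-x|^2=\rho^2/4 .
$$

Choose $x'$ and $x''$ measurably in $x$. Put $\kappa=10^{-3}$, and call a source $x=X_i\in M'$ *good* if:

- (G1) $B(x,5\rho)$ contains exactly two targets, $y\in B(x,\kappa\rho)$ and $y'\in B(x',\kappa\rho)$;
- (G2) $r(x)\le t\rho$, and $B(x,4t\rho)$ contains no other active source;
- (G3) $\sum_{l\in I}r(X_l)^2\le n\rho^2/20$.

Given $X_i=x\in M'$, the probability of (G1) is at least

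$$
n(n-1)\big(c\beta\kappa^d\rho^d\big)^2(1-1/n)^{n-2}\ge c_0>0,
$$

where $c_0$ does not depend on $t$ or $\theta$. By (7), (G2) fails with probability at most $Ce^{-ct^d}+C\theta t^d$. By (7) and Markov's inequality, (G3) fails with probability at most $C(\theta+1/n)$.

Choose $t\ge2$ large, then $\theta$ small and $n_0$ large, so that these failure probabilities sum to at most $c_0/2$. The expected number of good sources is then at least $c_0\theta N/4$. Since $r(\cdot)\ge\rho$, (G3) implies $|I|\le n/20$, so Step 1 applies whenever a good source exists.

**Step 4: The limit weights.** Fix a good source $x=X_i$. For $v\in\{y,y'\}$ and active $l\ne i$, (6) and (G2) give

$$
\rho_l\le t\rho+\tfrac12|X_l-x|\le|X_l-x|-t\rho\le|X_l-v| .
$$

Consequently

$$
s(v):=\frac1n\sum_{l\ne i}\frac{e^{a(X_l,v)}}{Z^*(X_l)}\in[1/2,\,2n].
$$

The upper bound uses (5), and the lower bound uses the sources at the origin. The fixed-point equation reads

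$$
w^*(v)\,s(v)=1-K^*(x,v).\tag{8}
$$

Every target $v\ne y$ has $a(x,v)\le a(x,y)-0.98L$. Hence $1-K^*(x,y)\le ne^{-0.98L}/w^*(y)$, and (8) gives $w^*(y)^2\le2ne^{-0.98L}$. It follows that $K^*(x,y')\le1-K^*(x,y)\le2nw^*(y)\le1/2$. Applying (8) at $y'$, we obtain

$$
w^*(y)\le\sqrt{2n}\,e^{-0.49L},\qquad w^*(y')\ge1/(4n).\tag{9}
$$

**Step 5: The iterates.** Since $w^0\ge w^*/2$, Lemma 1 gives $Z^k\ge Z^*/2$ for all $k$. By (1),

$$
\frac1{w^{k+1}(y)}\le\frac{K^k(x,y)}{w^k(y)}+2s(y)\le\frac1{w^k(y)}+4n .
$$

Moreover $\Gamma_k\le\Gamma_0\le0$, because $a\le0$. Using $Z^k(0)=\nu_n(w^k)$ together with (5), (6) and (G3), we get

$$
\Big(1-\frac{|I|}n\Big)\log\nu_n(w^k)\le\frac1n\sum_{l\in I}\Big(\frac{\lambda\rho_l^2}2+\log 4n\Big)\le\frac{L+\log4n}{20}.
$$

Therefore, for $k\ge1$,

$$
w^k(y)\ge1/(5nk),\qquad \nu_n(w^k)\le4ne^{0.1L}.\tag{10}
$$

**Step 6: Fresh points.** Let $z\in M\cap B(x'',\kappa\rho)$. Then $a(z,y)-a(z,y')\in[0.23L,0.27L]$, and $a(z,y)-a(z,v)\ge L$ for all other targets $v$. By (9) and (10),

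$$
K^*(z,y)\le e^{0.27L}\,\frac{w^*(y)}{w^*(y')}\le6n^{3/2}e^{-0.22L}\le0.1,
$$

$$
1-K^k(z,y)\le ne^{-0.23L}\,\frac{\nu_n(w^k)}{w^k(y)}\le20n^3k\,e^{-0.13L}\le0.1 .
$$

Every other target is at distance at least $\rho/2$ from $y$. The noise in (2) has norm at least $\rho/4$ with probability at most $8D/(\tau L)\le0.1$. Given $\omega_0=z$, the event $|\widehat Y-y|<\rho/4$ thus has probability at least $0.8$ under $P^k_{n,n}$ and at most $0.2$ under $P^*_{n,n}$.

By (G2), the sets $M\cap B(x'',\kappa\rho)$ of different good sources are disjoint. Each has $\mu$-mass at least $c/n$. So $\mathrm{TV}_\tau$ is at least $c/n$ times the number of good sources, and Step 3 completes the proof. ∎

### A.3 Proof of Corollary 1

Let $c_*$ be the constant in Theorem 2. For the first claim, use Theorem 1 with $\alpha=1/2$; its first term is at most $n^{-2}$ in the stated range. For the lower bound, use Jensen's inequality and Theorem 2 with

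$$
N=\min\big\{n,\ (c_*\lambda/(2\log k))^{d/2}\big\}.
$$

For the second claim, Theorem 1 gives $\mathcal E_n(k)\le\delta$ once $\log k\ge C_\delta\lambda n^{-2/d}$. The hypothesis also gives $\log n\le\frac d2\log\lambda\le\frac{c_*}2\lambda n^{-2/d}$. Theorem 2 with $N=n$ then yields $\mathcal E_n(k)\ge c_*^2$ whenever $\log k\le\frac{c_*}2\lambda n^{-2/d}$. ∎

### A.4 Proof of Theorem 3

We build a group of targets whose weights need about $T$ iterations to fall. Until they fall, a few targets of tiny mass in this group attract nearly every fresh source point. All $o(1)$ terms below are as $m\to\infty$, uniformly in $T$, $\lambda$ and $n$.

**Step 1: The distributions.** Put $S=\lceil32m/\delta\rceil\le m^2$, $G=(mST)^4$ and $\ell=\log G$. The other parameters are as follows.

- In (a): $J=1$, $T=m^{1/5}$, $q=m^{-1/2}$ and $p=q/(1+4/T)$.
- In (b): $J=\lceil e^t/\sqrt t\,\rceil$, $q=t/m$ and $p=1/(m(1+4/T))$, where $t=t(\delta)$ is a large constant.

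In both cases $1/(2m)\le p\le q/(1+4/T)$, $Jq=o(1)$ and $n\ge G^3$.

The atoms of $\nu$ are unit vectors. For $b\le J$ and $s\le S$, there is an atom $y_b$ of mass $p$ and an atom $y_{b,s}$ of mass $G^{-2}$. The remaining mass is at $y_0$. *Block $b$* consists of $y_b$ and all the $y_{b,s}$.

The measure $\mu$ has mass $\delta/32$ at the origin and mass $q$ at each of $x_1,\dots,x_J$. Its remaining mass is divided equally among points $x'_1,\dots,x'_S$, called *probes*.

Since the targets have equal norms, we may take $a(x,y)=\lambda\langle x,y\rangle$. We place the points so that:

- $a(x_b,\cdot)$ equals $6\ell$ on block $b$ and $0$ on all other atoms;
- $a(x'_s,\cdot)$ equals $0$ at $y_0,\dots,y_J$, equals $3\ell$ at every $y_{b,s}$, and is at most $0$ at $y_{b,s'}$ for $s'\ne s$.

*Placement for (a).* Take unit vectors $f_1,\dots,f_S$ with pairwise inner products at most $1/2$. Such vectors exist in dimension $O(\log S)$. Add orthonormal directions $e_0,e_1,e_2$, and set

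$$
y_0=e_0,\qquad y_1=\frac{e_1+\sqrt2e_0}{\sqrt3},\qquad y_{1,s}=\frac{e_1+e_2+f_s}{\sqrt3},
$$

$$
x_1=\frac{6\sqrt3\,\ell}\lambda e_1,\qquad x'_s=\frac{3\sqrt3\,\ell}\lambda(2f_s-e_2).
$$

The sources have norm at most $12\ell/\lambda\le1$, since $\ell\le12.8\log m$.

*Placement for (b).* On the $d$-sphere, choose disjoint closed coordinate cubes $Q_1,\dots,Q_J$, each with coordinate $u\in[0,1]^d$. Choose distinct points $z_0,\dots,z_J$ outside them. Take smooth functions $\varphi_b$ equal to $1$ on $Q_b\cup\{z_b\}$ and to $0$ on the other cubes and points. Take a smooth map $\zeta$ equal to $(1,u,|u|^2)$ on each cube and to $0$ at each $z_b$. For a small constant $\kappa$, the map

$$
\Phi(z)=\kappa\Big(z,\ \varphi(z),\ \zeta(z),\ \sqrt{\kappa^{-2}-1-|\varphi(z)|^2-|\zeta(z)|^2}\Big)
$$

is a smooth embedding into a unit sphere. Its image is $M$, which depends only on $d$ and $\delta$.

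Let $u_1,\dots,u_S\in[0,1]^d$ be at mutual distance at least $h=S^{-1/d}/2$. Set $y_b=\Phi(z_b)$ for $0\le b\le J$, and let $y_{b,s}$ be the image of the point $u_s$ of $Q_b$. Choose $x_b$ so that $a(x_b,\Phi)=6\ell\varphi_b$. Choose $x'_s$ in the $\zeta$-coordinates so that $a(x'_s,\Phi)=3\ell(1-|u-u_s|^2/h^2)$ on the cubes. These sources have norm at most $C\ell S^{2/d}/\lambda$, which is at most $1$ when $c$ is small.

**Step 2: A likely event.** Write $\hat q_b=\mu_m(\{x_b\})$. Consider the following conditions.

- (E1) Every atom of $\nu$ has empirical mass within a factor $1\pm1/T$ of its true mass.
- (E2) $\hat q_b\ge(1+3/T)p$ for all $b$, and $\hat q_b\le(1+5/T)p$ for some $b$.
- (E3) $\mu_m(\{0\})\ge3Jq$ and $\sum_b\hat q_b\le1/24$.

By Chernoff's bounds, (E1) fails with probability at most $2(1+J+JS)e^{-G/(3T^2)}$, and (E3) with probability at most $e^{-cm}$. In (a), (E2) fails with probability at most $2\exp(-\sqrt m/(3(T+4)^2))$. All three bounds are $o(1/m)$.

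In (b), (E2) holds if every $x_b$ is sampled and some $x_b$ is sampled exactly once. These counts converge to independent Poisson$(t)$ variables. So (E2) fails with probability at most $Je^{-t}+\exp(-Jte^{-t})+o(1)$, which is below $\delta/4$ for large $t$.

From now on assume (E1)–(E3). Each block then has mass at most $(1+2/T)p\le q$ under both $\nu_n$ and $\nu$.

**Step 3: The limit is accurate.** Normalize $\nu_n(w^*)=1$. By (E2), the optimal plan sends mass at least $p/T$ from $x_b$ to targets outside block $b$. Since $a(x_b,\cdot)=0$ there, $p/T\le1/Z^*(x_b)$. Also $Z^*(x_b)\ge G^6\nu_n(w^*\mathbf 1_{\text{block }b})$. Summing over $b$ gives

$$
\nu_n\big(w^*\mathbf 1_{\{y_0\}^c}\big)\le JTG^{-6}/p\le G^{-5}.
$$

If $x$ is the origin or any probe, sampled or not, then $e^{a(x,\cdot)}\le G^3$. Hence $K^*(x,y_0)\ge1-2G^{-2}$. The same argument applies to the population kernel, because $q\ge(1+3/T)p$. Therefore

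$$
\mathrm{TV}_\tau(P^*_{m,n},P^*_{\infty,\infty})\le Jq+2G^{-2}.
$$

With Step 2, this proves both bounds on $\mathcal R_*$.

**Step 4: The weight of $y_0$.** Put $\sigma_k=w^k(y_0)$. Since $\nu_n(\{y_0\})\ge2/3$, we have $Z^k\ge\frac23\sigma_k$ at every source, and so $\sigma_{k+1}\ge\frac23\sigma_k$. The sources at the origin give $w^{k+1}\le\nu_n(w^k)/(3Jq)$. Consequently

$$
\nu_n(w^{k+1})\le\sigma_{k+1}+\tfrac13\nu_n(w^k).
$$

By induction, $\nu_n(w^k)\le2\sigma_k$. Jensen's inequality gives $\nu_n(w^k)\ge e^{\Lambda_k}\ge1$, so $\sigma_k\ge1/2$. For $k\ge1$, we also get $\nu_n(w^k)\le3e^{\Gamma_k}\le3e^{\Gamma_1}$.

To bound $\Gamma_1$, note from (1) that $e^{a(x,y)}w^1(y)\le mZ^0(x)$ for every sampled $x$. Taking $x=0$ gives $w^1\le m$. Thus $Z^1(0)\le m$ and $Z^1(x_b)\le mG^6$. A sampled probe has $a>0$ only on targets of total mass at most $2JG^{-2}$. At such a probe, $Z^0\le3JG$ and

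$$
Z^1\le m+2JG^{-2}\cdot3mJG\le2m .
$$

By (E3), $e^{\Gamma_1}\le2mG^{1/4}$. We conclude that, for all $k\ge0$,

$$
\sigma_k\ge1/2,\qquad \nu_n(w^k)\le6mG^{1/4}.\tag{11}
$$

**Step 5: The iterates are inaccurate.** Choose $b$ with $\hat q_b\le(1+5/T)p$. By (1), (E1) and (11),

$$
\frac1{w^{k+1}(y_b)}\le\frac{\hat q_b}{\nu_n(\{y_b\})\,w^k(y_b)}+\frac1{\sigma_{k+1}}\le\frac{1+8/T}{w^k(y_b)}+2 .
$$

So $w^k(y_b)\ge1/(3e^8T)$ for $k\le T$.

Let $x'_s$ be a probe that was not sampled. Every sampled source $x$ satisfies $a(x,y_{b,s})\le a(x,y_b)$, so $w^k(y_{b,s})\ge w^k(y_b)$. Hence, for $k\le T$,

$$
K^k(x'_s,y_0)\le\frac{\nu_n(w^k)}{\frac12G^{-2}\,G^3\,w^k(y_{b,s})}\le36e^8\,mTG^{-3/4}=o(1).
$$

The sampled probes have total $\mu$-mass at most $m/S\le\delta/32$. Thus $\omega_1=y_0$ has probability at most $\delta/16+o(1)$ under $P^k_{m,n}$. Under the true bridge, it has probability $1-o(1)$.

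In both placements, a unit linear functional vanishes at $y_0$ and exceeds a constant independent of $m$ at every other atom. It is $e_1$ in (a), and the normalized sum of the $\varphi$-coordinates in (b). Since $\lambda\to\infty$ with $m$, applying it to (2) decides whether $\omega_1=y_0$ with error probability $o(1)$.

So $\mathrm{TV}_\tau(P^k_{m,n},P^*_{\infty,\infty})\ge1-\delta/4$ for all $k\le T$, on an event of probability at least $1-\delta/2$. This gives $\mathcal R_k>1-\delta$. ∎

### A.5 Proof of Proposition 2

View $\pi^*=\mu_m\otimes K^*$ and $\pi^k=\mu_m\otimes K^k$ as $m\times n$ matrices, and put $\eta=\lambda/\sqrt k$. By (3), $\|\pi^*-\pi^k\|_1\le2\eta$. We may assume $4(mn)^2\eta\le1$.

Consider a nontrivial cut of the complete bipartite graph, with $i$ rows and $j$ columns on one side. It is crossed by $\pi^*$-mass at least $|i/m-j/n|$, which is at least $1/(mn)$ by coprimality. So the entries with $\pi^*_{ij}\ge(mn)^{-2}$ contain a spanning tree. The sum of $|\log(\pi^*_{ij}/\pi^k_{ij})|$ over this tree is at most $4(mn)^2\eta$.

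Each logarithm equals $h(Y_j)$ plus a function of $i$, where $h=\log(w^*/w^k)$. Hence $\operatorname{osc}h\le4(mn)^2\eta$, and the last claim of Lemma 2 finishes the proof. ∎

## B Technical Lemmas

Lemma 1 is standard. Its last part follows Dvurechensky et al. (2018).

**Lemma 1.** *For any marginals in the unit ball, the update (1) is order-preserving and positively homogeneous. Moreover $\Lambda_k$ is nondecreasing, $\Gamma_k$ is nonincreasing, and (3) holds.*

*Proof.* The first claim is immediate from (1). The second marginal $\nu^k$ of $\mu_m\otimes K^k$ has density $w^k/w^{k+1}$ with respect to $\nu_n$. Thus $\Lambda_{k+1}-\Lambda_k=\mathrm{KL}(\nu_n\|\nu^k)\ge0$. Also $\mu_m(Z^{k+1}/Z^k)=1$, so Jensen's inequality gives $\Gamma_{k+1}\le\Gamma_k$.

Let $V_k=\mathrm{KL}(\mu_m\otimes K^*\|\mu_m\otimes K^k)$, which equals $\Gamma_k-\Lambda_k$ plus a constant. By Pinsker's inequality,

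$$
V_k-V_{k+1}\ge2\,\mathrm{TV}^2(\nu_n,\nu^k).
$$

Since $-2\lambda\le a\le0$, we have $\operatorname{osc}\log w^*\le2\lambda$. The first claim then gives $\operatorname{osc}\log(w^*/w^k)\le2\lambda$. Adding the reverse relative entropy to $V_k$ yields

$$
V_k\le(\nu_n-\nu^k)\big(\log(w^*/w^k)\big)\le2\lambda\,\mathrm{TV}(\nu_n,\nu^k).
$$

So $V_{k+1}\le V_k-V_k^2/(2\lambda^2)$, which implies $V_k\le2\lambda^2/k$. Pinsker's inequality gives (3). ∎

**Lemma 2.** *For positive weights $w,w'$, there is a random set $A$ of targets such that, for every $x$, the kernels $p=K_w(x,\cdot)$ and $p'=K_{w'}(x,\cdot)$ satisfy*

$$
\mathrm{TV}(p,p')\le4\,\mathbb E_A\big[p(A)\,p'(A^c)\big]\le4\,\mathrm{TV}(p,p').
$$

*Moreover $\mathrm{TV}(p,p')\le\operatorname{osc}\log(w'/w)$.*

*Proof.* Let $h=\log(w'/w)$. Cut $\mathbb R$ at the points of a Poisson process of rate $1/2$. Color the intervals alternately black and white, choosing the color at $0$ by a fair coin. Let $A=\{y:h(y)\text{ is black}\}$. Then

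$$
4\,\mathbb E_A\big[p(A)p'(A^c)\big]=\sum_{y,y'}p(y)p'(y')\big(1-e^{-|h(y)-h(y')|}\big)=:U .
$$

Put $u=p(y)p'(y')$ and $v=p(y')p'(y)$. The last factor equals $|u-v|/\max\{u,v\}$. Symmetrizing in $(y,y')$ gives

$$
\tfrac12\sum|u-v|\le U\le\sum|u-v| .
$$

Now $\frac12\sum|u-v|=\mathrm{TV}(p\otimes p',p'\otimes p)$, which lies between $\mathrm{TV}(p,p')$ and $2\,\mathrm{TV}(p,p')$. Finally, $U\le\operatorname{osc}h$. ∎

The next lemma uses the theorem of Bronshtein (1976). It states that the convex functions on $[0,1]^d$ that are bounded by $b$ and $b$-Lipschitz have uniform $\eta$-covering number at most $\exp(C_{d,b}(1+1/\eta)^{d/2})$.

**Lemma 3.** *For a probability measure $\sigma$ on $M$, let $F_\sigma(x)=\log\int e^{\lambda\langle x,y\rangle}\sigma(dy)$ on the unit ball. There are $C_0,C$ such that, for $\gamma\ge C_0\log\lambda$, these functions can be covered by $\exp(C(1+\lambda/\gamma)^{d/2})$ sets of uniform diameter at most $\gamma$.*

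*Proof.* Take a $(1/\lambda)$-net $y_1,\dots,y_J$ of $M$ with $J\le C\lambda^d$. Move the mass of $\sigma$ to the nearest net points, obtaining masses $\sigma_j$. Put

$$
\Psi(x)=\max_j\Big(\langle x,y_j\rangle+\frac1\lambda\log\frac{\sigma_j}{\max_i\sigma_i}\Big).
$$

Then $|F_\sigma-\lambda\Psi|\le1+\log J$. Define $\psi(y)=\max_{|x|\le1}(\langle x,y\rangle-\Psi(x))$ for $y\in M$. We have $0\le\psi\le2$ and

$$
\Psi(x)=\max_{y\in M}\big(\langle x,y\rangle-\psi(y)\big).
$$

So the uniform distance between two functions $\Psi$ is at most that between the corresponding functions $\psi$.

Cover $M$ by finitely many smooth maps $\chi:[0,1]^d\to M$. The functions $u\mapsto\langle x,\chi(u)\rangle$, for $|x|\le1$, have uniformly bounded first and second derivatives. Hence $\psi(\chi(u))+C|u|^2$ is convex, bounded and Lipschitz, with constants depending only on $M$.

Apply Bronshtein's theorem in each chart with $\eta=\gamma/(4\lambda)$. The resulting sets of functions $F_\sigma$ have diameter at most $\gamma/2+2(1+\log J)$, which is at most $\gamma$ when $C_0$ is large. ∎

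**Lemma 4.** *Fix $\mu$, $\lambda$, $m$, $n$, $k$ and $\tau\in(0,1)$. Then $\mathcal R_k$ and $\mathcal R_*$ are weakly continuous functions of the probability measure $\nu$ on $M$.*

*Proof.* Let a sequence of target measures converge weakly to $\nu$, and couple their samples so that they converge almost surely. The iterate $w^k$ depends continuously on the sample points. The logarithms of the empirical and population fixed points, extended to $M$ by (1), are uniformly Lipschitz. After normalization they converge uniformly, by the Arzelà–Ascoli theorem and uniqueness. So all the kernels $K(x,\cdot)$ converge weakly.

The path law on $[0,\tau]$ depends on the kernel only through the nondegenerate Gaussian convolution in (2). By Scheffé's lemma, the path laws converge in total variation. Dominated convergence finishes the proof. ∎

Positive smooth densities are weakly dense among probability measures on $M$. Since Theorem 3(b) consists of finitely many strict inequalities for each $n$, they persist for a target with such a density.
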